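\documentclass{article}
\usepackage[paper=a4paper,textwidth=170mm,textheight=260mm]{geometry}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\Dadv}{\Delta_{\text{adv}}}
\newcommand{\radv}{\rho_{\text{adv}}}
\newcommand{\Dunif}{\Delta_{\text{unif},\epsilon}}
\newcommand{\runif}{\rho_{\text{unif},\epsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the limit on classifiers' robustness\\ to adversarial perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The aim of this paper is to simplify the proof of the upper bound of \citet{fff} on the adversarial robustness of a binary classifier. We derive the bound from one pointwise identity and one application of Jensen's inequality. The hypotheses are unchanged, and the factor $4^{1-\gamma}$ of the original statement is replaced by $1$, which is optimal. The bound for linear classifiers follows, as does a bound for quadratic classifiers in which the constant is halved and the dependence on the radius of the data is corrected. We also reprove, with better constants, the $\sqrt{d}$ gap between the robustness of linear classifiers to random and to adversarial noise. The spherical cap estimates that the original proof quotes from the literature are replaced by a comparison with two half-ellipsoids.
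\end{abstract}

\section{Introduction}
\label{sec:introduction}

An accurate classifier may change its decision when its input is moved by a tiny, well chosen amount \citep{szegedy}. \citet{fff} gave an early mathematical account of this behaviour. Their main result applies to any classifier $f$ for which the distance from $x$ to the opposite decision region is at most $\tau|f(x)|^\gamma$. It bounds the average of that distance in terms of the \textit{risk} of $f$ and of the gap between the averages of $f$ on the two classes. Their proof conditions on the four combinations of true and estimated label, and applies Jensen's inequality to each. It then merges the four terms through an auxiliary inequality on sums of powers, at the cost of a factor $4^{1-\gamma}$, and finally reassembles the conditional expectations. Is this decomposition needed? Does the factor belong to the problem, or only to the proof?

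In this paper, we show that both can be removed. Theorem \ref{th:main} implies the general bound \citep[Lemma 4.1]{fff},\footnote{Statement numbers, and our remarks on that paper, refer to its arXiv version.} and its proof consists of two displayed lines, with no conditioning and no auxiliary lemma. We then prove the three remaining theorems of that paper. The two that concern linear classifiers are obtained in stronger form. The one that concerns quadratic classifiers is false as printed when the data have large norm; we give a counterexample and prove a corrected statement. The only outside facts we use are the Jensen and Cauchy--Schwarz inequalities, the spectral theorem and basic properties of volume.

The closest earlier work is the original proof itself, and we know of no later simplification of it. Both of our ingredients occur there, applied to conditional expectations. Our contribution is to use them in a different order: Jensen's inequality is applied once to $|f|$, \textit{before} the labels enter. The labels then appear through the average of $yf(x)$, a quantity that is familiar from work on the linear loss and on the mean operator \citep{vanrooyen,patrini}. Our passage from the general bound to linear and quadratic classifiers follows \citet{fff}.

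The comparison between random and adversarial noise has been extended to curved boundaries and to other noise models \citep{fmf,franceschi}. In the original setting, it rests on a two-sided estimate for spherical caps, which \citet{fff} deduce, in two regimes, from a theorem in \citet{matousek}. Elementary estimates of this kind are known. \citet{ball} and \citet{tkocz} bound a cap from above by enclosing the sector that it spans in a ball, and we borrow from them the idea of working with the volume of that sector. \citet[Proposition 2.2]{bun} obtain two-sided bounds from a Gaussian representation; their lower bound has the same form as ours, with a smaller constant. We get both sides at once by shearing the sector. This is a geometric version of the standard device of estimating a Gaussian tail by shifting the variable of integration.

Section \ref{sec:setting} fixes the notation and Section \ref{sec:example} describes a two-point example. The general bound is proved in Section \ref{sec:main}. Sections \ref{sec:linear} and \ref{sec:quadratic} treat linear and quadratic classifiers, and the appendix contains the proof for random noise.

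\section{Problem setting}
\label{sec:setting}

We keep the setting of \citet{fff}. Datapoints are drawn from a probability measure $\mu$ supported in the ball $\mathcal{B}=\{x\in\bb{R}^d:\|x\|_2\le M\}$, and carry labels $y(x)\in\{-1,1\}$. Class $\pm1$ has probability $p_{\pm1}$ and distribution $\mu_{\pm1}$. Thus, for any integrable $g$,
\begin{align}
\label{eq:signed}
\bb{E}_\mu(y(x)g(x))=p_1\bb{E}_{\mu_1}(g(x))-p_{-1}\bb{E}_{\mu_{-1}}(g(x)).
\end{align}
A classifier is a measurable function $f:\bb{R}^d\to\bb{R}$, and we take $\|f\|_\infty=\sup_{x\in\mathcal{B}}|f(x)|$ to be finite.\footnote{Nothing is lost. If $\|f\|_\infty=\infty$, the bound of Theorem \ref{th:main} has content only when $R(f)=0$, and then the same proof applies with $0\cdot\infty=0$.} Its estimated label is $\sign(f(x))$, where $\sign(0)=1$, and its \textit{risk} is
\begin{align*}
R(f)=\mu(E),\qquad E=\{x:\sign(f(x))\ne y(x)\}.
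\end{align*}
The \textit{robustness to adversarial perturbations}, at a point and on average, is
\begin{align*}
\Dadv(x;f)=\inf\{\|r\|_2: f(x)f(x+r)\le0\},\qquad \radv(f)=\bb{E}_\mu(\Dadv(x;f)).
\end{align*}
With $u$ uniform on the unit sphere of $\bb{R}^d$, the \textit{robustness to random uniform noise} at level $\epsilon$ is
\begin{align*}
\Dunif(x;f)=\sup\{\eta\ge0:\bb{P}_u(f(x)f(x+\eta u)\le0)\le\epsilon\},\qquad \runif(f)=\bb{E}_\mu(\Dunif(x;f)).
\end{align*}
The supremum of the empty set, which arises when $f(x)=0$, is taken to be $0$.

\section{Running example}
\label{sec:example}

A single task will serve to test the bounds on $\radv$. Let $d=2$ and $p_1=p_{-1}=1/2$, and let class $\pm1$ consist of the one point $(\pm M,0)$. For $0<\gamma\le1$, consider
\begin{align*}
f_\gamma(x)=\sign(x_1)|x_1|^{1/\gamma},\qquad f_{\text{quad}}(x)=x_1^2-x_2^2.
\end{align*}
The classifiers $f_\gamma$ and $-f_\gamma$ have risk $0$ and $1$ respectively. Their boundary is the vertical axis, so that
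\begin{align}
\label{eq:example}
\Dadv(x;\pm f_\gamma)=|x_1|=|f_\gamma(x)|^\gamma,\qquad \radv(\pm f_\gamma)=M.
\end{align}
The classifier $f_{\text{quad}}$ is positive at both datapoints, and its boundary is the pair of diagonals. Hence $R(f_{\text{quad}})=1/2$ and $\radv(f_{\text{quad}})=M/\sqrt2$.

\section{Upper limit on the adversarial robustness}
\label{sec:main}

Write $S_+=\{x:f(x)\ge0\}$ and $S_-=\{x:f(x)\le0\}$. The hypothesis of \citet{fff} is the following.

\medskip
\noindent\textbf{Assumption (A).} For some $\tau>0$ and $0<\gamma\le1$, every $x\in\mathcal{B}$ satisfies
\begin{align*}
\dist(x,S_-)\le\tau\max(0,f(x))^\gamma,\qquad \dist(x,S_+)\le\tau\max(0,-f(x))^\gamma.
\end{align*}

By definition, $\Dadv(x;f)$ is $\dist(x,S_-)$, $\dist(x,S_+)$ or $0$ according as $f(x)$ is positive, negative or zero. So (A) says exactly that $\Dadv(x;f)\le\tau|f(x)|^\gamma$ on $\mathcal{B}$.

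\begin{theorem}
\label{th:main}
If $f$ satisfies (A) with parameters $(\tau,\gamma)$, then
\begin{align}
\label{eq:main}
\radv(f)\le\tau\Bigl(p_1\bb{E}_{\mu_1}(f(x))-p_{-1}\bb{E}_{\mu_{-1}}(f(x))+2\|f\|_\infty R(f)\Bigr)^\gamma.
\end{align}
\end{theorem}

\begin{proof}
The product $yf$ equals $-|f|$ on the error set $E$ and $|f|$ elsewhere. That is,
\begin{align}
\label{eq:identity}
|f|=yf+2|f|\,\mathbf{1}_E.
\end{align}
Using (A), Jensen's inequality for the concave function $t\mapsto t^\gamma$, and then Eq.~\eqref{eq:identity}, we get
\begin{align*}
\radv(f)\le\tau\,\bb{E}_\mu(|f|^\gamma)\le\tau\,(\bb{E}_\mu|f|)^\gamma\le\tau\bigl(\bb{E}_\mu(yf)+2\|f\|_\infty R(f)\bigr)^\gamma.
\end{align*}
By Eq.~\eqref{eq:signed}, this is the claim.
\end{proof}

In words, a robust classifier must be large in absolute value on average, and if it rarely errs, then its absolute value can be traded for its correlation with the label. Lemma 4.1 of \citet{fff} is Eq.~\eqref{eq:main} with the right side multiplied by $4^{1-\gamma}\ge1$, so it follows for all values of the parameters.

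The constants in Eq.~\eqref{eq:main} are optimal for every $\gamma$. In the running example, $\pm f_\gamma$ satisfy (A) with $\tau=1$, by Eq.~\eqref{eq:example}. The bracket in Eq.~\eqref{eq:main} is $M^{1/\gamma}$ for $f_\gamma$, and $-M^{1/\gamma}+2M^{1/\gamma}$ for $-f_\gamma$. Equality holds in both cases. The first shows that the leading constant $1$ cannot be lowered, and the second that the coefficient $2$ cannot be lowered either.

\section{Robustness of linear classifiers to adversarial and random perturbations}
\label{sec:linear}

In this section $f(x)=w^Tx+b$ with $w\ne0$. The formula for the distance to a hyperplane gives $\Dadv(x;f)=|f(x)|/\|w\|_2$.

\subsection{Adversarial perturbations}

\begin{theorem}
\label{th:linear}
With $\beta=|b|/\|w\|_2$,
\begin{align*}
\radv(f)\le\|p_1\bb{E}_{\mu_1}(x)-p_{-1}\bb{E}_{\mu_{-1}}(x)\|_2+\beta|p_1-p_{-1}|+2(M+\beta)R(f).
\end{align*}
\end{theorem}

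\begin{proof}
Dividing $f$ by $\|w\|_2$ changes neither side, so let $\|w\|_2=1$. Then (A) holds with $\tau=\gamma=1$. By the Cauchy--Schwarz inequality, $\|f\|_\infty\le M+\beta$ and
\begin{align*}
\bb{E}_\mu(yf)=w^T\bb{E}_\mu(yx)+b\,\bb{E}_\mu(y)\le\|\bb{E}_\mu(yx)\|_2+\beta|p_1-p_{-1}|.
\end{align*}
Now apply Theorem \ref{th:main} and Eq.~\eqref{eq:signed}.
\end{proof}

If $\beta\le M$, the last two terms of the bound add up to at most $M(|p_1-p_{-1}|+4R(f))$. If $b=0$, they reduce to $2MR(f)$, whether or not the classes are balanced. This gives both assertions of \citet[Theorem 5.2]{fff}. In the running example, $f_1$ and $-f_1$ attain the bound.

\subsection{Random uniform noise}

\begin{theorem}
\label{th:noise}
For every $\epsilon\in[0,1/3)$,
\begin{align*}
\max\bigl(c_1(\epsilon)\sqrt d,1\bigr)\,\radv(f)\le\runif(f)\le\widetilde{c}_2(\epsilon,d)\,\radv(f)\le c_2(\epsilon)\sqrt d\,\radv(f),
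\end{align*}
where $c_1(\epsilon)=(2\ln(1/\epsilon))^{-1/2}$ with $c_1(0)=0$, $\widetilde{c}_2(\epsilon,d)=(1-(3\epsilon)^{1/d})^{-1/2}$ and $c_2(\epsilon)=(1-3\epsilon)^{-1/2}$.
\end{theorem}

We prove this in Appendix \ref{sec:proof_noise}. For fixed $\epsilon>0$, it says that random noise must be of the order of $\sqrt d$ times larger than adversarial noise to change the decision. Theorem 5.3 of \citet{fff} is the same chain of inequalities for $\epsilon<1/12$, with $\ln(2/\epsilon)$ in place of $\ln(1/\epsilon)$ and $12\epsilon$ in place of $3\epsilon$. Each of its bounds on $\runif(f)$ is therefore implied by ours.

\section{Adversarial robustness of quadratic classifiers}
\label{sec:quadratic}

\subsection{Analysis of adversarial perturbations}

Let $f(x)=x^TAx$, where $A$ is symmetric and its extreme eigenvalues satisfy
\begin{align}
\label{eq:K}
\lambda_{\min}<0<\lambda_{\max},\qquad \max\bigl(|\lambda_{\min}/\lambda_{\max}|,\,|\lambda_{\max}/\lambda_{\min}|\bigr)\le K.
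\end{align}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $C_{\pm1}=\bb{E}_{\mu_{\pm1}}(xx^T)$. As in \citet{fff}, we verify (A) by moving along an extreme eigenvector.

\begin{lemma}
\label{lemma:quadratic}
Under Eq.~\eqref{eq:K}, assumption (A) holds with $\tau=\sqrt{K/\|A\|}$ and $\gamma=1/2$.
\end{lemma}

\begin{proof}
Replacing $A$ by $-A$ if necessary, suppose that $f(x)\ge0$. Choose a unit eigenvector $e$ for $\lambda_{\min}$ with $e^Tx\ge0$. Eq.~\eqref{eq:K} gives $\lambda_{\min}\le-\|A\|/K=-1/\tau^2$. For $h=\tau\sqrt{f(x)}$, we therefore have
\begin{align*}
f(x+he)=f(x)+\lambda_{\min}(2h\,e^Tx+h^2)\le f(x)-h^2/\tau^2=0,
\end{align*}
so that $\Dadv(x;f)\le h$.
\end{proof}

\begin{theorem}
\label{th:quadratic}
Under Eq.~\eqref{eq:K},
\begin{align*}
\radv(f)\le\sqrt{K\|p_1C_1-p_{-1}C_{-1}\|_*+2M^2KR(f)}.
\end{align*}
\end{theorem}

\begin{proof}
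Let $D=p_1C_1-p_{-1}C_{-1}$. Computing the trace in an orthonormal eigenbasis of $D$ gives $\bb{E}_\mu(yf)=\tr(AD)\le\|A\|\|D\|_*$. Also $\|f\|_\infty\le\|A\|M^2$. Insert these two bounds in Theorem \ref{th:main}, with the parameters of Lemma \ref{lemma:quadratic}.
\end{proof}

\subsection{Comparison on the running example}

The bound printed in \citet[Theorem 6.2]{fff} is
\begin{align}
\label{eq:printed}
\radv(f)\le2\sqrt{K\|p_1C_1-p_{-1}C_{-1}\|_*+2MKR(f)}.
\end{align}
Theorem \ref{th:quadratic} implies it whenever $M\le4$ or $R(f)=0$. It does not hold for all $M$. For $f_{\text{quad}}$ in the running example, $K=1$, $p_1C_1=p_{-1}C_{-1}$ and the risk is $1/2$. Eq.~\eqref{eq:printed} then reads $M/\sqrt2\le2\sqrt M$, which fails for $M>8$.

The cause is a missing square in the step $|x^TAx|\le\|A\|\|x\|_2$ of the original proof. Once it is restored, that proof gives Eq.~\eqref{eq:printed} with $M^2$ in place of $M$, which is exactly twice the bound of Theorem \ref{th:quadratic}. The binary experiments of \citet{fff} use $M=1$ and are not affected by the slip. The zero-risk limits for quadratic classifiers in their Table 4, namely $1.4$ for digits and $0.87$ for natural images, can both be halved.

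\section{Discussion and perspectives}

The general limit on adversarial robustness is the combination of two separate facts. Assumption (A) and concavity bound $\radv(f)$ in terms of $\bb{E}_\mu|f|$, without reference to the labels. Eq.~\eqref{eq:identity} then bounds $\bb{E}_\mu|f|$, without reference to the geometry. In particular, Theorem \ref{th:main} holds for any norm on the perturbations, provided that (A) is stated in that norm. Since its constants are optimal, a better bound for a given family of classifiers has to use further information about the family or the data. Eq.~\eqref{eq:identity} points to one such piece of information: $\|f\|_\infty$ may be replaced by the average of $|f|$ over the misclassified points, which is much smaller for a classifier that errs only where $|f|$ is small.

\appendix

\section{Proof of Theorem \ref{th:noise}}
\label{sec:proof_noise}

We first estimate the measure of a spherical cap.

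\begin{lemma}
\label{lemma:cap}
Let $u$ be uniform on the unit sphere of $\bb{R}^d$, and let $0\le t<1$. Then
\begin{align*}
\frac{1}{2\sqrt2}(1-t^2)^{d-1}\le\bb{P}(u_1\ge t)\le\frac12(1-t^2)^{(d-1)/2}.
\end{align*}
\end{lemma}

\begin{proof}
For $d=1$ the probability is $1/2$, so let $d\ge2$. Put $s=t/\sqrt{1-t^2}$, so that $1+s^2=(1-t^2)^{-1}$. For a point $(a,z)\in\bb{R}\times\bb{R}^{d-1}$, the condition $a\ge t\|(a,z)\|_2$ is equivalent to $a\ge s\|z\|_2$. Hence $\bb{P}(u_1\ge t)$ is the volume, relative to the unit ball, of the sector $\{a\ge s\|z\|_2,\ a^2+\|z\|_2^2\le1\}$.

The substitution $v=a-s\|z\|_2$ translates each line parallel to the first axis, and so preserves volume. It carries the sector onto
\begin{align*}
T=\{(v,z):v\ge0,\ (v+s\|z\|_2)^2+\|z\|_2^2\le1\}.
\end{align*}
For $v\ge0$, we have
\begin{align*}
v^2+(1+s^2)\|z\|_2^2\;\le\;(v+s\|z\|_2)^2+\|z\|_2^2\;\le\;2v^2+(1+s^2)^2\|z\|_2^2,
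\end{align*}
because $0\le2vs\|z\|_2\le v^2+s^2\|z\|_2^2$ and $1+2s^2\le(1+s^2)^2$. So $T$ lies inside the half-ellipsoid with semi-axis $1$ along $v$ and $\sqrt{1-t^2}$ in the other $d-1$ directions. It contains the half-ellipsoid whose corresponding semi-axes are $1/\sqrt2$ and $1-t^2$. The relative volume of a half-ellipsoid is half the product of its $d$ semi-axes, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
It suffices to prove the inequalities at each point $x$, and then to average over $\mu$. If $f(x)=0$, then $\Dadv(x;f)=\Dunif(x;f)=0$. Otherwise, put $\Delta=\Dadv(x;f)>0$ and $P(\eta)=\bb{P}_u(f(x)f(x+\eta u)\le0)$.

For $\eta<\Delta$ we have $P(\eta)=0$, so $\Dunif(x;f)\ge\Delta$. For $\eta>\Delta$, let $t=\Delta/\eta$. The event defining $P(\eta)$ is $-\sign(f(x))\,w^Tu/\|w\|_2\ge t$. By rotation invariance and Lemma \ref{lemma:cap},
\begin{align*}
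\tfrac13(1-t^2)^d\le P(\eta)\le\tfrac12e^{-(d-1)t^2/2}\le e^{-dt^2/2},
\end{align*}
where we used $2\sqrt2<3$, $1-t^2\le e^{-t^2}$ and $e^{1/2}<2$.

If $c_1(\epsilon)\sqrt d>1$, the upper estimate at $\eta=c_1(\epsilon)\sqrt d\,\Delta$ reads $P(\eta)\le\epsilon$. Hence $\Dunif(x;f)\ge\max(c_1(\epsilon)\sqrt d,1)\,\Delta$ in all cases.

If $\eta>\widetilde{c}_2(\epsilon,d)\,\Delta$, then $\eta>\Delta$ and $1-t^2>(3\epsilon)^{1/d}$, so the lower estimate gives $P(\eta)>\epsilon$. Hence $\Dunif(x;f)\le\widetilde{c}_2(\epsilon,d)\,\Delta$.

Finally, $1-q^d=(1-q)(1+q+\dots+q^{d-1})\le d(1-q)$ for $0\le q<1$. Taking $q=(3\epsilon)^{1/d}$ yields $\widetilde{c}_2(\epsilon,d)\le c_2(\epsilon)\sqrt d$.
\end{proof}

\end{document}
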